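# OPTIMAL LOCALLY PRIVATE ESTIMATION OF THE SHARED VARIABLE IN PRIVATE-PUBLIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected alternating direction method (PADM) couples a private model $x\in\mathbb R^p$ to a public variable through $m$ linear constraints. Its users mask and pass on only the image $Ax$, and its privacy-utility bound involves $m$ but not $p$. However, that bound assumes that all users have the same update operator. We ask whether, without this assumption, any locally private method can pay for the range dimension alone. For strongly convex losses whose gradients have $s$ bounded derivatives, we prove that the minimax squared error for the optimal image, with $n$ users and Rényi privacy level $\rho$, has order
$$\min\Big\{1,\ \frac1n+\frac{m}{n\rho}+\Big(\frac{p}{n\rho}\Big)^{s}\Big\}.$$
Thus, under ordinary smoothness, one coordinate of the solution costs as much as all $p$. The lower bound holds at every privacy level, for fully interactive protocols, and also under communication constraints. A one-pass, exactly feasible method attains the rate by extrapolating over the noise level.

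## 1 INTRODUCTION

Privacy amplification by iteration was developed for noisy gradient descent (Feldman et al., 2018). Cyffers et al. (2023) and Chan et al. (2024) carried it over to the joint model
$$\min_{x\in\mathbb R^p,\ y\in\mathbb R^l}\{F(x)+g(y)\}\quad s.t.\ Ax+By=c,\tag{1}$$
where $F(x)=\mathbb E_{d\sim P}f(x,d)$ depends on private records, $g$ is public, and $A\in\mathbb R^{m\times p}$. The two sides interact only through the **shared variable** $u=Ax$. To choose an optimal $y$, the public side needs only $u_*=Ax_*$, where $x_*$ is the optimal model.

PADM (Anonymous, n.d.) exploits this structure by adding its noise in the range of $A$. Accordingly, $m$ is the only dimension in its privacy-utility bound. That bound requires each user's update operator to equal the population operator, so that a single user could find the target alone. This leaves a basic question.

**When users hold different records and mask their own messages, is the cost of learning $u_*$ set by the range dimension $m$ or by the domain dimension $p$?**

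Both answers are plausible. A trusted curator pays only for $m$. Known local lower bounds of order $p$ count the coordinates that must be output, so they give no dependence on $p$ when $m=1$. On the other hand, the unreleased coordinates still influence $u_*$. Our contributions are the following.

**1.** We determine the minimax error for all $n,m,p,\rho$ and every integer smoothness order $s\ge1$, without logarithmic gaps.

**2.** We show that releasing one coordinate gives no worst-case saving when $s=1$. No finite smoothness order allows accurate estimation when $n\rho\ll p$.

**3.** We prove that the same absence of savings holds for the objective gap of nonsmooth convex problems.

**4.** We attain the minimax error with a one-pass method that keeps exact feasibility and privacy amplification by iteration.

## 2 PRELIMINARIES AND RELATED WORKS

We first fix the privacy model, then recall PADM and the closest earlier results.

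### 2.1 Local Privacy

User $i\in[n]$ holds a record $d_i$. Two data sets are neighboring if they differ in one record. We write $D_\alpha$ for Rényi divergence, $\mathrm{KL}$ for Kullback-Leibler divergence, and $I(\cdot\,;\cdot)$ for mutual information. Unless stated otherwise, norms are Euclidean or the induced operator norms.

**Definition 1** (Local Protocol). A local protocol has finitely many rounds. In each round, the transcript so far selects a user, who appends a message drawn from a law depending on that transcript and her own record. Users may speak repeatedly. Public coins belong to the transcript $T$, and the output is a function of $T$.

For a finite set of records, dominate each message law by its average over records and group the factors by speaker. The transcript then has density
$$\prod_{i=1}^n\pi_i(T\mid d_i)\tag{2}$$
with respect to a measure that does not depend on the data.

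**Definition 2** (Private and Limited Protocols). A local protocol is *$\rho$-private* if its transcript laws on neighboring data sets satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$ (Bun & Steinke, 2016). It is *$\rho$-limited* if $\sum_i I(d_i;T)\le n\rho$ whenever the records are independent and finitely valued.

If neighboring transcript laws satisfy $\mathrm{KL}\le\rho$, joint convexity gives $I(d_i;T)\le\rho$. Hence $\rho$-private protocols are $\rho$-limited. So are protocols with $D_\alpha\le\rho$ for a single $\alpha\in(1,\infty]$. Independence also gives $\sum_iI(d_i;T)\le I(d_1,\dots,d_n;T)$, so protocols that communicate at most $n\rho$ bits are $\rho$-limited too.

### 2.2 Projected Alternating Direction Method

For $\beta>0$, let $\mathcal P_{F,A}(u)=\operatorname{argmin}_x\{F(x)+\frac\beta2\|Ax-u\|^2\}$. The PADM operator is
$$\mathcal T_F(u)=\tfrac12\big(A\mathcal P_{F,A}(u)+c-B\mathcal P_{g,B}(c-u)\big).$$
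User $k$ sends $u_k=\mathcal T_{f(\cdot,d_k)}(u_{k-1})+z_k/2$ with $z_k\sim\mathcal N(0,\sigma^2I_m)$. If the operators of any two records differ by at most $C$, this is a $\rho$-private protocol with $\rho=2C^2/\sigma^2$. Theorem 3.7 of the PADM paper assumes in addition that $\mathcal T_{f(\cdot,d)}=\mathcal T_F$ almost surely, which is written $\mu=0$ there.

### 2.3 Estimating Part of a Parameter

Local lower bounds for a whole parameter are given by Duchi et al. (2018) and Duchi & Rogers (2019), and for gradient-based optimization by Acharya et al. (2021). For scalar targets, Rohde & Steinberger (2020) characterize linear functionals by a total variation modulus, and Duchi & Ruan (2024) obtain asymptotically optimal estimators in fixed dimension. Joseph et al. (2020) derive sequential local lower bounds from two-party communication complexity. With a trusted curator, Asi et al. (2025) estimate single parameters, and Lowy & Liu (2025) obtain bilevel rates free of the inner dimension.

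The closest rate is that of Koltchinskii & Zhilova (2021), building on Nemirovski (2000). From one observation of a vector in $\mathbb R^p$ with noise $\mathcal N(0,\sigma^2I)$, an $s$-smooth functional has minimax squared error of order $\min\{1,\sigma^2+(\sigma^2p)^s\}$. That result concerns a fixed observation. **A local protocol chooses what to observe, adaptively and with knowledge of the target**, and Gaussian lower bounds do not constrain this choice.

## 3 METHODOLOGY

### 3.1 The Minimax Rate

As in PADM, $A$ and $B$ have full row rank. Multiplying the constraint by $(AA^\top)^{-1/2}$, we take $AA^\top=I_m$. Define
$$\gamma(u)=\min\{g(y):By=c-u\},\qquad h(x,d)=f(x,d)+\gamma(Ax),$$
where the minimum is assumed to be attained. Then $x_*$ minimizes $\mathbb E_{d\sim P}h(x,d)$, which we assume is finite. The records are i.i.d. from $P$. Fix constants $0<\lambda<1<M$ and an integer $s\ge1$.

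**Condition 1** ($s$-Regularity). Each $h(\cdot,d)$ is $C^{s+1}$, and for all $x,d,d'$:

- $\lambda I\preceq\nabla^2h(x,d)\preceq MI$;
- $\|\nabla^jh(x,d)\|\le M$ for $3\le j\le s+1$;
- $\|\nabla h(x,d)-\nabla h(x,d')\|\le2$ and $\|\nabla h(0,d)\|\le2$.

The case $s=1$ is the usual smooth and strongly convex setting. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $s,\lambda,M$.

**Theorem 3.1** (Minimax Rate). *For all $n\ge1$, $1\le m\le p$ and $\rho>0$,*
$$\sup_{f,g}\ \inf_{\hat u}\ \sup_P\ \mathbb E\|\hat u-u_*\|^2\ \asymp\ \min\Big\{1,\ \frac1n+\frac m{n\rho}+\Big(\frac p{n\rho}\Big)^s\Big\}.\tag{3}$$
*Here $(f,g)$ ranges over pairs satisfying Condition 1. The infimum may be taken over either $\rho$-private or $\rho$-limited protocols.*

The protocol may therefore be tailored to $f$ and $g$. Theorem 3.1 follows from Theorems 3.2, 3.4 and 3.5 below, together with the estimator $\hat u=0$. That estimator has squared error at most $4/\lambda^2$, which also covers $n<s$.

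### 3.2 A Sign That Local Protocols Cannot Find

The lower bound rests on a single bit that is stable under perturbations of the mean record but expensive to learn.

Let $v\in\{\pm1\}^{2q}$ and $0<\theta\le1/3$. A record $d\sim P_{v,\theta}$ is generated by choosing the first or the last $q$ coordinates with equal probability. The chosen coordinates are independent signs with $\mathbb Ed_j=\theta v_j$, and the others are zero. Thus the overall mean is $\theta v/2$, and $\|d\|=\sqrt q$.

**Proposition 3.1.** *For every $q\ge200$, there are a set $Z\subseteq\{\pm1\}^{2q}$ and labels $\chi:Z\to\{\pm1\}$ with the following properties.*

1. *Distinct points of $Z$ differ in more than $q/100$ coordinates.*
2. *If $\theta^2\le\min\{1/9,\ q/(600n\rho)\}$, then every $\rho$-limited protocol with output $\hat\chi\in\{\pm1\}$ satisfies $\Pr[\hat\chi\ne\chi(v)]\ge1/4$ under $P_{v,\theta}$ for some $v\in Z$.*

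Appendices A.1 and A.2 contain the proof. Information is easy to bound when $v$ is uniform on the cube, but a protocol could exploit the structure of a separated set. We choose each label class so that, to test functions of product form, its two halves look independent and uniform. By (2), the posteriors of a local protocol have this form.

### 3.3 Lower Bounds

We now make the hidden sign determine one coordinate of a minimizer.

**Theorem 3.2.** *There is a loss $f$, with $g=0$ and satisfying Condition 1, for which every $\rho$-limited protocol has $\sup_P\mathbb E\|\hat u-u_*\|^2$ at least a constant times the right side of (3).*

Appendix A.3 contains the proof. The hard losses depend linearly on the record, and their condition number can be arbitrarily close to one.

These instances lie within the PADM framework. For $g=0$, the operator $\mathcal T_F$ is contractive with fixed point $Ax_*$, by Theorem 3.1 and Proposition 3.1 of the PADM paper. Now take two losses among $F$ and the $f(\cdot,d)$, and let $\Delta$ be the difference of their proximal points at the same $u$. Subtracting the optimality conditions gives
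$$\lambda\|\Delta\|^2+\beta\|A\Delta\|^2\le2\|\Delta\|,$$
so $\beta\|A\Delta\|^2\le1/\lambda$. The corresponding operators thus differ by at most $1/(2\sqrt{\lambda\beta})$ in every dimension. **Contraction, bounded sensitivity and bounded heterogeneity therefore cannot yield an error that vanishes uniformly in $p$, for PADM or any other locally private method.**

The obstruction persists without smoothness or strong convexity, even if the released image receives its best possible completion.

**Theorem 3.3.** *Let $p\ge401$ and $g=0$. There are convex $2$-Lipschitz losses and a family of distributions, each with a minimizer of norm $\sqrt2$, such that every $\rho$-limited protocol satisfies*
$$\sup_P\ \mathbb E\Big[\inf_{Ax=\hat u}F(x)-\min F\Big]\gtrsim\min\Big\{1,\sqrt{\frac p{n\rho}}\Big\}.$$

Appendix A.4 contains the proof. This bound matches the privacy term in the standard guarantee for noisy projected gradient descent, which releases the whole model.

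### 3.4 Extrapolated Private Iteration

In a contractive iteration, Gaussian noise on all $p$ coordinates adds only dimension-free variance to any one coordinate. The dimension $p$ enters through bias, which is a smooth function of the noise level. We estimate this function at the private levels $1,\dots,s$ and extrapolate to level zero.

This is the simulation-extrapolation idea of Cook & Stefanski (1994). Dieuleveut et al. (2020) use a related extrapolation over step sizes. Set
$$N=\lfloor n/s\rfloor,\qquad \sigma^2=\frac2\rho,\qquad K_k=k+\frac{(s+1)M}{\lambda},\qquad \eta_k=\frac{s+1}{\lambda K_k}.$$

---

**Algorithm 1:** Extrapolated private iteration

**Input:** $s$ disjoint groups of $N$ users, with records $d_{j,k}$.

1. For each group $j=1,\dots,s$, set $x_{j,0}=0$.
2. For $k=1,\dots,N$, user $k$ of group $j$ draws $z_{j,k}\sim\mathcal N(0,I_p)$ and sends
$$x_{j,k}=x_{j,k-1}-\eta_k\big(\nabla h(x_{j,k-1},d_{j,k})+j\sigma z_{j,k}\big).$$
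3. Set $\hat x=\sum_{j=1}^s\omega_jx_{j,N}$, where $\omega_j=(-1)^{j-1}\binom sj$.

**Output:** $\hat u=A\hat x$ and $\hat y\in\operatorname{argmin}\{g(y):By=c-\hat u\}$.

---

The pair $(\hat x,\hat y)$ is exactly feasible, and every intermediate iterate can be completed in the same way.

**Theorem 3.4** (Privacy). *Under Condition 1, Algorithm 1 is $\rho$-private. For the $i$-th user of any group, its output alone satisfies $D_\alpha\le\alpha\rho/(N-i+1)$ for all $\alpha>1$.*

**Theorem 3.5** (Utility). *Under Condition 1, for $n\ge s$,*
$$\mathbb E\|\hat u-u_*\|^2\lesssim\frac1n+\frac m{n\rho}+\Big(\frac p{n\rho}\Big)^s.$$

Appendices A.5 and A.6 contain the proofs.

## 4 COMPARISONS

Our comparisons are analytical, and we report no numerical experiments. The rates in Table 1 are under Condition 1 and are capped at a constant.

Table 1: Orders of the squared error.

| Setting | Target | Error |
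|---|---|---|
| Trusted curator, output perturbation (cf. Chaudhuri et al., 2011) | $u_*$ | at most $\frac1n+\frac m{n^2\rho}$ |
| Local (cf. Duchi & Rogers, 2019) | $x_*$ | $\frac1n+\frac p{n\rho}$ |
| Local, implied by the preceding row | $u_*$ | between $\frac1n+\frac m{n\rho}$ and $\frac1n+\frac p{n\rho}$ |
| **Local (Theorem 3.1)** | $u_*$ | $\frac1n+\frac m{n\rho}+(\frac p{n\rho})^s$ |

For $s\ge2$, the domain term is at most the range term exactly when
$$n\rho\ \ge\ p\,(p/m)^{1/(s-1)}.$$
For example, take $m=\rho=1$ and $s=2$. The optimal error is constant until $n\asymp p$, has order $p^2/n^2$ until $n\asymp p^2$, and has order $1/n$ afterwards. Fixed-dimension asymptotics see only the last regime.

## 5 CONCLUSIONS AND FUTURE WORKS

We have determined the cost of learning the shared variable of model (1) under local privacy. The range dimension contributes a variance term. The domain dimension contributes a term that additional smoothness reduces but interaction cannot remove.

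Our constants grow with $s$, and the upper bound uses Gaussian noise, so we do not establish attainability under pure local differential privacy. The hard losses are also specially constructed. The corresponding rates for least squares and logistic regression are not settled here.

## A APPENDIX

### A.1 An Information Bound

Bounds of the following type are known (Braverman et al., 2016; Duchi & Rogers, 2019; Barnes & Özgür, 2021). We prove the version that we need. Write $v^j$ for $v$ with its $j$-th sign flipped.

**Lemma 1.** *Fix sets $S_i\subseteq[L]$ and $0<\theta\le1/3$. Given $v\in\{\pm1\}^L$, let user $i$ hold signs $(d_{ij})_{j\in S_i}$, all independent, with means $\theta v_j$. Let $Q_v$ be the transcript law of a local protocol, and let $I_v$ denote mutual information for this fixed $v$. Then*
$$\sum_j\mathrm{KL}(Q_v\|Q_{v^j})\le11\theta^2\sum_iI_v(d_i;T).\tag{4}$$
*If the protocol is $\rho$-limited and $v$ is uniform, then $I(v;T)\le6n\rho\theta^2$.*

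*Proof.* By (2), $Q_v$ has density $\prod_i\bar\pi_i(T\mid v)$, where $\bar\pi_i$ averages $\pi_i$ over $d_i$. Put $R_{ij}=\bar\pi_i(T\mid v^j)/\bar\pi_i(T\mid v)$. Then
$$\mathrm{KL}(Q_v\|Q_{v^j})=\sum_i\mathbb E_v[-\ln R_{ij}].$$
If $j\notin S_i$, then $R_{ij}=1$. Otherwise, Bayes' rule gives
$$R_{ij}=\mathbb E_v\Big[\frac{1-\theta v_jd_{ij}}{1+\theta v_jd_{ij}}\,\Big|\,T\Big]=1-\frac{2\theta v_j}{1-\theta^2}\Delta_{ij},\qquad \Delta_{ij}=\mathbb E_v[d_{ij}\mid T]-\theta v_j.$$
In particular, $R_{ij}\ge1/2$ and $\mathbb E_vR_{ij}=1$. Since $-\ln R\le(1-R)+(1-R)^2$ for $R\ge1/2$,
$$\mathbb E_v[-\ln R_{ij}]\le\tfrac{81}{16}\theta^2\,\mathbb E_v\Delta_{ij}^2.$$
Pinsker's inequality gives $\mathbb E_v\Delta_{ij}^2\le2I_v(d_{ij};T)$. Independence gives $\sum_jI_v(d_{ij};T)\le I_v(d_i;T)$. Summing over $i$ and $j$ proves (4).

For uniform $v$, independence of its coordinates and convexity of $\mathrm{KL}$ give
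$$I(v;T)\le\sum_jI(v_j;T\mid v_{-j})\le\frac12\sum_j\mathbb E\,\mathrm{KL}(Q_v\|Q_{v^j})\le6n\rho\theta^2.\qquad\square$$

### A.2 Proof of Proposition 3.1

Write $v=(a,b)$. Identify each half with an element of the field $\mathbb F_{2^q}$ through a basis over $\mathbb F_2$, so that flipping signs corresponds to addition. In this subsection, $\mathbb E$ averages over uniform $(a,b)$, and $\|\phi\|=(\mathbb E\phi^2)^{1/2}$.

Let $\ell=\lfloor q/4\rfloor$, and let $\Pi:\mathbb F_{2^q}\to\mathbb F_2^\ell$ keep the first $\ell$ coordinates. Choose distinct $\zeta_+,\zeta_-\in\mathbb F_2^\ell$, and put
$$E_\pm=\{(a,b):\Pi(ab)=\zeta_\pm\},\qquad \nu_\pm=2^\ell\mathbf 1_{E_\pm}.$$
The next lemma is the standard two-source extractor estimate (Chor & Goldreich, 1988; Dodis et al., 2004).

**Lemma 2.** *For all real functions $\phi,\psi$ on $\mathbb F_{2^q}$,*
$$\big|\mathbb E[\nu_\pm\,\phi(a)\psi(b)]-\mathbb E\phi\,\mathbb E\psi\big|\le2^{-q/4}\|\phi\|\|\psi\|.$$

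*Proof.* Expand $\nu_\pm=\sum_{\xi\in\mathbb F_2^\ell}(-1)^{\xi\cdot(\Pi(ab)+\zeta_\pm)}$. The term $\xi=0$ contributes $\mathbb E\phi\,\mathbb E\psi$. For $\xi\ne0$, the matrix $((-1)^{\xi\cdot\Pi(ab)})_{a,b}$ has orthogonal rows, because multiplication by a nonzero field element is a bijection. Its operator norm is therefore $2^{q/2}$, and its term has absolute value at most $2^{-q/2}\|\phi\|\|\psi\|$. There are fewer than $2^{q/4}$ such terms. $\square$

*Proof of Proposition 3.1.* **Separation.** Call a point of $E_+\cup E_-$ *crowded* if another point of this union lies within Hamming distance $q/100$. Let $Z$ consist of the uncrowded points, with label $\pm1$ on $Z\cap E_\pm$. Property 1 holds by construction.

If $(a,b)$ is crowded, then some nonzero $(a',b')$ of weight at most $q/100$ satisfies
$$\Pi(ab'+a'b+a'b')\in\{0,\ \zeta_++\zeta_-\}.$$
Fix $(a',b')$ and one of these two values. The indicator of the resulting equation has mean $2^{-\ell}$, since $ab'+a'b$ is uniform. Its character expansion is an average of functions $\phi(a)\psi(b)$ with sign-valued factors. By Lemma 2, its $\nu_\pm$-weighted mean is at most $2^{-\ell}+2^{-q/4}\le3\cdot2^{-q/4}$.

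There are at most $2^{2qH_2(1/200)}\le2^{q/10}$ choices of $(a',b')$, where $H_2$ is binary entropy. Hence
$$\mathbb E[\nu_\pm\mathbf 1_{Z^c}]\le6\cdot2^{-3q/20}<0.01.\tag{5}$$

**Indistinguishability.** First condition on which half each user receives. Let $Q_v$ be the transcript law and let $\bar Q=\mathbb EQ_v$. By (2), the density of $Q_v$ is a function of $(T,a)$ times a function of $(T,b)$. After normalization,
$$\frac{dQ_v}{d\bar Q}(T)=\phi_T(a)\psi_T(b),\qquad \phi_T,\psi_T\ge0,\qquad\mathbb E\phi_T=\mathbb E\psi_T=1.$$
Put $J_T=\mathbb E[\phi_T\ln\phi_T]+\mathbb E[\psi_T\ln\psi_T]\ge0$. Lemma 1 gives
$$\int J_T\,d\bar Q=I(v;T)\le q/100.$$

Let $\Lambda=2^{q/8}$ and $\tilde\phi_T=\phi_T\mathbf 1\{\phi_T\le\Lambda\}$, and define $\tilde\psi_T$ in the same way. Since $t\ln t\ge-1/e$,
$$1-\mathbb E\tilde\phi_T\le\frac{\mathbb E[\phi_T\ln\phi_T]+1/e}{\ln\Lambda},\qquad\|\tilde\phi_T\|^2\le\Lambda,$$
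and likewise for $\tilde\psi_T$. Lemma 2 now yields
$$\mathbb E[\nu_\pm\phi_T\psi_T]\ge\mathbb E[\nu_\pm\tilde\phi_T\tilde\psi_T]\ge1-\frac{J_T+1}{\ln\Lambda}-2^{-q/8}.$$
Integrate this against $\bar Q$ over any transcript event $\mathcal S$. For $q\ge200$,
$$\mathbb E[\nu_\pm(v)Q_v(\mathcal S)]\ge\bar Q(\mathcal S)-\frac{8(q/100+1)}{q\ln2}-2^{-q/8}\ge\bar Q(\mathcal S)-0.18.\tag{6}$$
Inequality (6) is linear in the transcript laws, so it remains true after averaging over the users' halves. From now on, $Q_v$ and $\bar Q$ denote these unconditional laws.

Choose a sign $\tau$ such that $\mathcal S=\{\hat\chi\ne\tau\}$ has $\bar Q(\mathcal S)\ge1/2$. By (5) and (6),
$$\mathbb E[\nu_\tau\mathbf 1_Z\,Q_v(\mathcal S)]\ge0.31.$$
Lemma 2 gives $\mathbb E\nu_\tau\le1+2^{-q/4}$. Thus some $v\in Z\cap E_\tau$ has $Q_v(\mathcal S)\ge1/4$. $\square$

### A.3 Proof of Theorem 3.2

**The sampling and range terms.** Given $v\in\{\pm1\}^m$, let $d\in\{\pm1\}^m$ have independent coordinates with mean $\theta v$. Set
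$$f(x,d)=\tfrac12\|x\|^2-\frac{\langle d,Ax\rangle}{\sqrt m},\qquad \theta^2=\min\Big\{\frac19,\ \frac m{22n\min\{\rho,m\}}\Big\}.$$
Condition 1 holds, and $u_*=\theta v/\sqrt m$. Each record has entropy at most $m$, so $\sum_iI_v(d_i;T)\le n\min\{\rho,m\}$.

By (4), the average over $j$ of $\mathrm{KL}(Q_v\|Q_{v^j})$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is also at most $1/2$. For uniform $v$ and $j$, it follows that $\Pr[\operatorname{sign}\hat u_j\ne v_j]\ge1/4$, where $\operatorname{sign}0=1$. Each wrong sign costs at least $\theta^2/m$, so
$$\sup_P\mathbb E\|\hat u-u_*\|^2\ge\frac{\theta^2}4\gtrsim\min\Big\{1,\ \frac1n+\frac m{n\rho}\Big\}.\tag{7}$$
For $p\le400$, this proves the theorem, because $\min\{1,(p/(n\rho))^s\}\le400\min\{1,m/(n\rho)\}$.

**The domain term.** Let $p\ge401$, and set
$$q=\lfloor(p-1)/2\rfloor,\qquad\theta^2=\min\Big\{\frac19,\frac q{600n\rho}\Big\},\qquad\delta=\frac\theta{20}.$$
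Let $e$ be the first row of $A$, viewed as a unit vector, and let $R:\mathbb R^{2q}\to e^\perp$ be a linear isometry. With $Z$ from Proposition 3.1, define $x_v=\theta Rv/(2\sqrt q)$ for $v\in Z$. Distinct centers $x_v$ are more than $2\delta$ apart.

We place signed bumps at these centers, as is customary in functional estimation (Nemirovski, 2000). Fix a smooth function $\varsigma$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. Put $\Phi(x)=\langle e,x\rangle\varsigma(\|x\|^2)$.

The derivatives of $\Phi$ of orders $1,\dots,s+1$ have operator norm at most some $C_s$ independent of $p$. Indeed, for a unit vector $w$,
$$\Phi(x+tw)=(\langle e,x\rangle+t\langle e,w\rangle)\,\varsigma(\|x\|^2+2t\langle x,w\rangle+t^2).$$
The derivatives at $t=0$ are uniformly bounded for $\|x\|\le1$ and vanish otherwise. Polarization then bounds the operator norms.

Let $\kappa=\min\{1/2,\ (1-\lambda)/C_s,\ (M-1)/C_s\}$, and define
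$$\Psi(x)=\kappa\delta^{s+1}\sum_{v\in Z}\chi(v)\,\Phi\Big(\frac{x-x_v}\delta\Big),\qquad f(x,d)=\tfrac12\|x\|^2-\frac{\langle Rd,x\rangle}{\sqrt q}-\Psi(x).$$
The bumps have disjoint supports and $\delta\le1$. Therefore $\|\nabla^j\Psi\|\le\min\{1-\lambda,M-1\}$ for $1\le j\le s+1$. Since $\|Rd\|=\sqrt q$, Condition 1 holds.

Under $P_{v,\theta}$, we have $\nabla F(x)=x-x_v-\nabla\Psi(x)$. On the ball $\|x-x_v\|\le\delta/2$, the gradient of $\Psi$ equals $\kappa\delta^s\chi(v)e$. As $\kappa\delta^s\le\delta/2$, the unique minimizer is
$$x_*=x_v+\kappa\delta^s\chi(v)e.$$
The first coordinate of $u_*$ is thus $\kappa\delta^s\chi(v)$. Applying Proposition 3.1 to $\hat\chi=\operatorname{sign}\hat u_1$ gives
$$\sup_P\mathbb E\|\hat u-u_*\|^2\ge\frac{\kappa^2\delta^{2s}}4\gtrsim\min\Big\{1,\Big(\frac p{n\rho}\Big)^s\Big\}.\tag{8}$$
Taking whichever instance gives the larger of (7) and (8) proves the theorem. $\square$

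### A.4 Proof of Theorem 3.3

Keep $q,\theta,e,R,Z$ from the second part of Appendix A.3. Put $w_v=Rv/\sqrt{2q}$, and define
$$\mathcal K=\operatorname{conv}\{w_v+\chi(v)e:v\in Z\},\qquad f(x,d)=\operatorname{dist}(x,\mathcal K)-\frac{\langle Rd,x\rangle}{\sqrt q}.$$
These losses are convex and $2$-Lipschitz. Under $P_{v,\theta}$, with $\theta'=\theta/\sqrt2<1/2$,
$$F(x)+\theta'=\operatorname{dist}(x,\mathcal K)+\theta'(1-\langle w_v,x\rangle).$$
The right side is nonnegative, because $1-\langle w_v,x\rangle\ge-\operatorname{dist}(x,\mathcal K)$. It vanishes at $w_v+\chi(v)e$, which is therefore a minimizer of norm $\sqrt2$.

For $v'\ne v$ in $Z$, separation gives $1-\langle w_v,w_{v'}\rangle>1/100$. Hence the affine function
$$x\mapsto 1-\langle w_v,x\rangle-\tfrac1{200}\big(1-\chi(v)\langle e,x\rangle\big)$$
is nonnegative at every vertex of $\mathcal K$. It is $2$-Lipschitz, so it is at least $-2\operatorname{dist}(x,\mathcal K)$ everywhere. Consequently,
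$$F(x)-\min F\ge\frac{\theta'}{200}\big(1-\chi(v)\langle e,x\rangle\big).$$
If $\operatorname{sign}\hat u_1\ne\chi(v)$, every $x$ with $Ax=\hat u$ has gap at least $\theta'/200$. By Proposition 3.1, this event has probability at least $1/4$ for some $v$. $\square$

### A.5 Proof of Theorem 3.4

Changing one record changes one conditional message law. This law is Gaussian with standard deviation at least $\eta_k\sigma$, and its mean moves by at most $2\eta_k$. The transcript therefore satisfies $D_\alpha\le2\alpha/\sigma^2=\alpha\rho$.

Since $\eta_kM\le1$, the map $x\mapsto x-\eta_k\nabla h(x,d)$ is $(1-\lambda\eta_k)$-Lipschitz. Define
$$\Gamma_{i,k}=\prod_{t=i+1}^k(1-\lambda\eta_t),\qquad W_{i,k}=\Gamma_{i,k}\eta_i.$$
We use the following Gaussian case of Theorem 22 of Feldman et al. (2018).

**Lemma 3.** *Consider two iterations with the same starting point, nonexpansive maps, and independent additive noises $\mathcal N(0,\sigma_k^2I)$. Suppose that their maps agree except at step $i$, where they differ pointwise by at most $\Delta$. For any $a_i,\dots,a_N\ge0$ with sum $\Delta$, the final laws satisfy $D_\alpha\le\sum_{k=i}^N\alpha a_k^2/(2\sigma_k^2)$.*

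The rescaled iterates $\Gamma_{k,N}x_{j,k}$ follow nonexpansive maps, with $\sigma_k=j\sigma W_{k,N}$ and $\Delta=2W_{i,N}$. The weights are nondecreasing in $k$, because
$$\frac{W_{k-1,N}}{W_{k,N}}=\frac{K_k-s-1}{K_k-1}\le1.$$
Taking equal $a_k$ gives $D_\alpha\le\alpha\rho/(N-i+1)$ for $x_{j,N}$. The other groups are independent and unaffected, so post-processing gives the same bound for the output. $\square$

### A.6 Proof of Theorem 3.5

Bernoulli's inequality gives $1-\lambda\eta_k\le(K_{k-1}/K_k)^{s+1}$. Thus, for $i\le k$ and $0\le b\le s$,
$$\Gamma_{i,k}\le\Big(\frac{K_i}{K_k}\Big)^{s+1},\qquad W_{i,k}K_i^{-b}\le\frac{s+1}\lambda K_k^{-1-b}.\tag{9}$$
In particular, $\sum_{i=1}^kW_{i,k}^2\lesssim1/K_k$.

Write $G_k=\nabla h(\cdot,d_k)$. Using one sequence of records and noises, define for $t\in[0,s]$
$$X_0(t)=0,\qquad X_k(t)=X_{k-1}(t)-\eta_k\big(G_k(X_{k-1}(t))+t\sigma z_k\big).$$
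Each $X_k$ is $C^s$ in $t$. The group outputs are independent, and $x_{j,N}$ has the law of $X_N(j)$.

**Step 1: Derivatives in the noise level.** We claim that, for $1\le j\le s$ and every finite $r\ge1$,
$$\big(\mathbb E\|X_k^{(j)}(t)\|^r\big)^{1/r}\le C_r\Big(\frac{\sigma^2p}{K_k}\Big)^{j/2},\tag{10}$$
where $C_r$ depends only on $r,s,\lambda,M$.

Let $H_k=I-\eta_k\nabla G_k(X_{k-1}(t))$, so that $\|H_k\|\le1-\lambda\eta_k$. For $j=1$,
$$X_k'=H_kX_{k-1}'-\eta_k\sigma z_k,$$
and $z_k$ is independent of $H_kX_{k-1}'$. The law of $\|w-\eta_k\sigma z_k\|$ depends only on $\|w\|$ and increases stochastically with it, by monotonicity of the noncentral chi-square family. By induction on $k$, $\|X_k'\|$ is stochastically dominated by $\|Y_k\|$, where
$$Y_0=0,\qquad Y_k=(1-\lambda\eta_k)Y_{k-1}-\eta_k\sigma z_k.$$
The vector $Y_k$ is centered Gaussian with covariance $\sigma^2\sum_iW_{i,k}^2\,I_p$. This proves (10) for $j=1$.

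For $j\ge2$, Faà di Bruno's formula gives
$$X_k^{(j)}=H_kX_{k-1}^{(j)}-\eta_kU_k,\qquad U_k=\sum_{\mathcal B}\nabla^{|\mathcal B|}G_k(X_{k-1})\big[X_{k-1}^{(|S|)}\big]_{S\in\mathcal B}.$$
The sum runs over partitions $\mathcal B$ of $[j]$ into at least two blocks. The block sizes are below $j$ and add up to $j$. Condition 1, Hölder's inequality, the induction hypothesis and $K_{k-1}\ge K_k/2$ therefore bound the $L^r$ norm of $U_k$ by a constant times $(\sigma^2p/K_k)^{j/2}$.

Unrolling the recursion gives $\|X_k^{(j)}\|\le\sum_{i\le k}W_{i,k}\|U_i\|$. Minkowski's inequality and (9) with $b=j/2$ now prove (10).

**Step 2: Bias.** The $s$-th finite difference satisfies, pathwise,
$$X_N(0)-\sum_{j=1}^s\omega_jX_N(j)=(-1)^s\int_{[0,1]^s}X_N^{(s)}(t_1+\dots+t_s)\,dt.$$
By (10),
$$\|\mathbb E\hat x-\mathbb EX_N(0)\|^2\lesssim(\sigma^2p/N)^s.\tag{11}$$

At $t=0$, each step is a population gradient step plus a conditionally centered error of norm at most $2\eta_k$. The population step fixes $x_*$ and is $(1-\lambda\eta_k)$-Lipschitz. Hence
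$$\mathbb E\|X_k(0)-x_*\|^2\le(1-\lambda\eta_k)^2\,\mathbb E\|X_{k-1}(0)-x_*\|^2+4\eta_k^2.$$
Using $\|x_*\|\le2/\lambda$ and (9),
$$\mathbb E\|X_N(0)-x_*\|^2\le\Gamma_{0,N}^2\|x_*\|^2+4\sum_iW_{i,N}^2\lesssim\frac1N.\tag{12}$$

**Step 3: Variance.** Given the records, $X_N(j)$ is a Lipschitz function of $(z_1,\dots,z_N)$ with constant $j\sigma(\sum_iW_{i,N}^2)^{1/2}$. The Gaussian Poincaré inequality bounds the variance of a scalar Lipschitz function by its squared Lipschitz constant. Applying it to the $m$ unit rows of $A$ bounds the conditional total variance of $AX_N(j)$ by a constant times $m\sigma^2/N$.

Replacing record $i$ changes $X_N(j)$, and hence its conditional mean, by at most $2W_{i,N}$. The Efron-Stein inequality, summed over coordinates, bounds the total variance of this conditional mean by $2\sum_iW_{i,N}^2\lesssim1/N$. Since the groups are independent,
$$\mathbb E\|\hat u-\mathbb E\hat u\|^2\lesssim\frac{1+m\sigma^2}N.\tag{13}$$

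Combining (11), (12) and (13) with $\|A\|=1$, $N\ge n/(2s)$ and $\sigma^2=2/\rho$ proves the theorem. $\square$
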